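# Polynomial-Time Approximation of the Best Subset Test in the Decision Tree Constructing Algorithm C5.0

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithms C4.5 and C5.0 can split a node by a test "$x\in S$" on a discrete-valued attribute. The set $S$ is meant to maximize the gain ratio, but it is found by a greedy heuristic. We ask how well $S$ can be chosen when the number of classes is unrestricted. Let $N$ be the size of the training set and let $\rho^*\in[0,1]$ be the best gain ratio. We show that exact maximization is NP-hard, and we give two randomized polynomial-time algorithms. The first finds a test with gain ratio $\Omega((\rho^*)^2)$, a bound that does not depend on the size of the data. The second approximates $\rho^*$ within a factor $2^{O(\sqrt{\log\log N})}$, which is asymptotically smaller than every positive power of $\log N$. We also prove that $\rho^*$ equals, up to an absolute factor, the strong data processing constant of the attribute and the class. Hence both guarantees extend to that constant.

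## 1 Introduction

Top-down decision tree learners choose one test at a time by maximizing a splitting criterion. In C4.5 and C5.0 this criterion is the *gain ratio*, the information gain divided by the entropy of the split [Qui93]. Khadiev, Mannapov and Safina [KMS19] accelerate the choice of a test, classically and quantumly. They list three types of tests. Two of them, thresholds and the split into all values, are optimized exactly. The third is the subset test, which is left to a greedy search. We study what an efficient algorithm can guarantee for it.

Earlier theory of subset tests concerns the impurity that remains after a split. For two classes, sorting the values gives an optimal split [BFOS84]. For many classes, minimizing the entropy impurity is NP-hard and has constant-factor approximations [LMP18]; see [CL18] for more than two groups. The gain is a difference of impurities, so these approximations give no multiplicative guarantee for it or for the gain ratio. We know of no published guarantee for the gain ratio. A factor $O(\log N)$ is easy to obtain (Section 3.1).

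A related quantity is the *strong data processing constant* [AG76, Rag16]. It determines the threshold at which the information bottleneck starts to learn. Wu, Fischer, Chuang and Tegmark [WFCT19] bound it from below using subsets of the data, and they search for such subsets heuristically. Another practical estimator is given in [KGKOV17].

Our results are as follows.

- Maximizing the gain ratio of a subset test is NP-hard (Theorem 1).
- A test with gain ratio $\Omega((\rho^*)^2)$ can be found in polynomial time (Theorem 2).
- A test with gain ratio $\rho^*/2^{O(\sqrt{\log\log N})}$ can be found in polynomial time (Theorem 3).
- The strong data processing constant is $\Theta(\rho^*)$, so the same algorithms approximate it (Theorem 4).

We borrow several tools. Guessing a few elements of a hidden set and propagating them along a tree comes from the densest subgraph algorithm of [BCCFV10]. Our update step is the Richardson–Lucy, or EM, step [Luc74]. Bounding the error of a Bayesian predictor by the chain rule is standard [YB99], and a similar argument underlies correlation rounding [RT12]. The new part is a way to combine these tools over many scales while guessing only $O(\log N)$ bits.

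Section 2 fixes notation. Section 3 examines the subset test and proves hardness. Section 4 gives the two algorithms. Section 5 treats the strong data processing constant.

## 2 Preliminaries

Fix a node with $N$ training vectors and one discrete-valued attribute. Its values are $x\in\{1,\dots,T\}$ and the classes are $y\in\{1,\dots,M\}$. We discard values and classes that do not occur, so $T,M\le N$. We assume that $N$ exceeds a suitable constant, since otherwise exhaustive search suffices.

Let $\mu(x)\ge 1/N$ and $\nu(y)$ be the relative frequencies of a value and of a class. Let $A(x,y)$ be the relative frequency of class $y$ among the vectors with value $x$. A distribution $p$ on values induces the distribution $pA$ on classes, and $\mu A=\nu$. We write $\mu_S$ for $\mu$ conditioned on $S$, and $\delta_x$ for the point mass at $x$.

We count real arithmetic operations, logarithms and uniform random draws at unit cost. Randomized algorithms succeed with probability at least $2/3$.

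Let $D(p\|q)=\sum_x p(x)\ln(p(x)/q(x))$. We use its convexity, the chain rule, the data processing inequality and the following standard facts.

- **(F1)** $\mathbb E_p u\le D(p\|q)+\ln\mathbb E_q e^u$ for every function $u$.
- **(F2)** If $D(p\|q)\le K$ and $p(E)\ge\delta>0$, then $q(E)\ge e^{-(K+1)/\delta}$.
- **(F3)** $\mathbb E_p\ln_+(p/q)\le D(p\|q)+1$, where $\ln_+=\max(\ln,0)$.
- **(F4)** $D(p\|q)=\mathbb E_q\,\psi(p/q-1)$, where $\psi(u)=(1+u)\ln(1+u)-u$. For $u\ge-1$ we have $u^2/(2+2u/3)\le\psi(u)\le u^2$.

## 3 The Subset Test of the C4.5 and C5.0 Algorithms

### 3.1 The Splitting Criterion

Let $S$ be a nonempty proper set of values, with complement $\bar S$ and $a=\mu(S)$. The information gain and the potential information of the test "$x\in S$" are

$$G(S)=aD(\mu_SA\|\nu)+(1-a)D(\mu_{\bar S}A\|\nu),\qquad P(S)=a\ln\tfrac1a+(1-a)\ln\tfrac1{1-a}.$$

The gain ratio is $\rho(S)=G(S)/P(S)$, and $\rho^*=\max_S\rho(S)$. We assume $\rho^*>0$. Pinsker's inequality then gives $\rho^*\ge N^{-4}$, because all frequencies are multiples of $1/N$. Since $P(S)\le a\ln(e/a)$,

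$$D(\mu_SA\|\nu)\le\rho(S)\ln(e/a).\tag{1}$$

The smaller side of an optimal test satisfies a converse.

**Lemma 1.** *There is a set $S^*$ such that $p^*=\mu_{S^*}$ and $L=\ln(1/\mu(S^*))=D(p^*\|\mu)$ satisfy*
$$\ln2\le L\le\ln N,\qquad D(p^*A\|\nu)\ge\rho^*L/4 .$$

*Proof.* Take an optimal $S^*$ with $a=\mu(S^*)\le1/2$. Put $b=a/(1-a)\le1$ and $w=p^*A/\nu-1$. Then $\mu_{\bar S^*}A/\nu-1=-bw$, so $w\le1/b$. By (F4),
$$\psi(-bw)\le b^2w^2\le\tfrac83\,b\,\psi(w).$$
Hence $G(S^*)\le\frac{11}3aD(p^*A\|\nu)$. On the other hand, $G(S^*)=\rho^*P(S^*)\ge\rho^*aL$. $\square$

We keep the notation $S^*,p^*,L$ throughout. These objects appear only in the analysis.

By convexity, some value $x$ has $D(\delta_xA\|\nu)\ge\rho^*L/4$. By (1), the best test "$x=x_0$" is therefore an $O(\log N)$-approximation. This is the baseline that we improve.

### 3.2 Reduction to a Real-valued Attribute

A distribution $r$ on classes turns the attribute into a real-valued one:
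$$u_r(x)=\sum_yA(x,y)\ln\frac{r(y)}{\nu(y)}\in[-\infty,\infty).$$
The procedure $\mathrm{Sweep}(r)$ sorts the values by decreasing $u_r$ and returns the proper nonempty prefix with the largest gain ratio. This is the usual threshold search of C5.0. We call $r$ **$\lambda$-good** if the returned gain ratio exceeds $\lambda/2$.

**Lemma 2.** *If $r$ is not $\lambda$-good, then every distribution $p$ on values satisfies*
$$D(pA\|\nu)\le D(pA\|r)+\lambda\,\big(D(p\|\mu)+2\big).$$

*Proof.* For every $p$ we have $\mathbb E_pu_r=D(pA\|\nu)-D(pA\|r)$. Let $S$ be the prefix that ends at $x$. By (1),
$$u_r(x)\le\mathbb E_{\mu_S}u_r\le D(\mu_SA\|\nu)\le\tfrac\lambda2\ln\frac e{\mu(S)}.$$
This also holds for the full prefix, whose divergence is $0$. Therefore
$$\mathbb E_\mu e^{u_r/\lambda}\le\int_0^1\sqrt{e/a}\,da<e^2 .$$
Now apply (F1) to $u_r/\lambda$. $\square$

No distribution is $2\rho^*$-good. Taking $r=pA$, we get, for every $p$,
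$$D(pA\|\nu)\le2\rho^*\big(D(p\|\mu)+2\big).\tag{2}$$

### 3.3 Complexity of the Exact Test Selection

**Theorem 1.** *Finding a subset test with maximal gain ratio is NP-hard. Moreover, a polynomial-time approximation scheme for it would approximate minimum bisection in regular graphs with $m$ edges within additive error $\varepsilon m$, for every fixed $\varepsilon>0$.*

For weighted graphs, the latter task is hard under the Small-Set Expansion Hypothesis [RST12, Corollary 3.6].

*Proof.* Let $\Lambda(u,v)=(u+v)\ln(u+v)-u\ln u-v\ln v$. This function is nonnegative, homogeneous of degree one, and nondecreasing in each argument. Let $n_y(S)$ be the weight of the vectors of class $y$ with value in $S$, and let $n(S)=\sum_yn_y(S)$. Then
$$1-\rho(S)=\frac{\sum_y\Lambda(n_y(S),n_y(\bar S))}{\Lambda(n(S),n(\bar S))}.$$

Take a regular graph with an even number $n$ of vertices and with $m$ edges. Fix a small rational constant $\tau>0$. Let $1/\varepsilon$ be a positive integer and put $\kappa=\varepsilon^2\tau^2$. The attribute values are the vertices and two extra values $\mathsf a,\mathsf b$. The classes are the following, where $\xi$ is chosen below.

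- One class has weight $1$ on $\mathsf a$, weight $1$ on $\mathsf b$, and weight $\tau/(3n)$ on every vertex.
- For each vertex, one class has weight $\tau/(3n)$ on that vertex and $\xi/n$ on $\mathsf b$.
- For each edge, one class has weight $\kappa/(2m)$ on each endpoint.
- Classes that contain a single value pad the weight of every vertex to $\tau/n$ and the weight of $\mathsf b$ to $31-\tau$.

The total weight is $32$. We may assume $\mathsf b\notin S$.

First let $S=\{\mathsf a\}\cup U$, where $U$ has $sn$ vertices and cuts a fraction $c(U)$ of the edges. Then
$$1-\rho(S)=\frac{g(s)+\ell s+\kappa\,c(U)\ln2}{Z(s)},$$
where
$$g(s)=\Lambda\big(1+\tfrac{\tau s}3,\,1+\tfrac{\tau(1-s)}3\big),\qquad Z(s)=\Lambda(1+\tau s,\,31-\tau s),\qquad \ell=\Lambda(\tfrac\tau3,\xi).$$

Put $\zeta=g(\frac12)/\big(Z(\frac12)-\frac12Z'(\frac12)\big)$ and choose $\xi$ so that $\ell=\zeta Z'(\frac12)$. As $\tau\to0$, we have $\xi=O(\tau)$ and $\zeta\to2\ln2/\Lambda(1,31)=0.3115\ldots$. The function $\varphi(s)=g(s)+\ell s-\zeta Z(s)$ vanishes at $s=1/2$ together with its derivative. For small $\tau$,
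$$\varphi''\ge-\frac{2\tau^2}9+\frac{\zeta\tau^2}{1+\tau}\ge\frac{\tau^2}{12}.$$
Thus
$$1-\rho(S)=\zeta+\frac{\varphi(s)+\kappa\,c(U)\ln2}{Z(s)},\qquad\varphi(s)\ge\frac{\tau^2}{24}\Big(s-\frac12\Big)^2,\tag{3}$$
with $4\le Z\le5$ and $|Z'|\le1$. In particular, every bisection gives $1-\rho(S)<0.315$.

Next let $\mathsf a\notin S$, and let $z\le\tau$ be the weight of $S$. For small $\tau$, the first class alone gives
$$1-\rho(S)\ge\frac{(z/3)\ln(1/z)}{z\ln(32e/z)}>0.32 .$$

So a test within additive error $O(\varepsilon\kappa)$ of the optimum has the first form. Compare it, using (3), with a minimum bisection, whose cut fraction is $c^*$. We get $\varphi(s)=O(\kappa)$, hence $|s-\frac12|=O(\varepsilon)$, and then $c(U)\le c^*+O(\varepsilon)$. The graph is regular, so moving $O(\varepsilon n)$ vertices gives a bisection with cut fraction at most $c^*+O(\varepsilon)$.

Round $\xi$ to a rational with denominator $\mathrm{poly}(1/\varepsilon)$ so that $\ell$ changes by at most $\varepsilon\kappa$. The conclusion is unaffected. Clearing denominators gives a training set of size $\mathrm{poly}(n,1/\varepsilon)$. This proves the second claim.

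If $1/\varepsilon$ is a large constant multiple of $m$, we obtain an exact minimum bisection. That problem is NP-hard on regular graphs [BCLS87]. $\square$

## 4 Improvement of the Test Selection Procedure

Both algorithms generate distributions on classes, apply Sweep to each, and keep the best test.

### 4.1 Using Random Updates

For a distribution $q$ on values, let $q(x|y)=q(x)A(x,y)/(qA)(y)$. If $\operatorname{supp}q'\subseteq\operatorname{supp}q$, define the distribution
$$(q\star q')(x)=\sum_y(q'A)(y)\,q(x|y).$$

**Algorithm 1.** $\mathrm{Grow}(q)$ runs $\mathrm{Sweep}(qA)$. It then makes one of three moves, each with probability $1/3$.

- *Stop:* return $q$.
- *Pick:* draw $x\sim q$, run $\mathrm{Sweep}(\delta_xA)$, and return $\delta_x$.
- *Update:* set $q'\gets\mathrm{Grow}(q)$ and return $\mathrm{Grow}(q\star q')$.

The output is supported inside $\operatorname{supp}q$, so the procedure is well defined. A run makes $3$ calls in expectation. For a given $\lambda$, a run *succeeds* if it sweeps a $\lambda$-good distribution.

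To bound the probability of success, we compare a real run with a **guided run**. Its state is a pair $(p,q)$ with $\operatorname{supp}p\subseteq\operatorname{supp}q$. Here $q$ is the argument of Grow, and $p$ is known only to a guide, who chooses the moves.

- Stop returns $(p,q)$.
- Pick draws $x$ from $p$ instead of $q$, and returns $(\delta_x,\delta_x)$.
- Update obtains $(p',q')$ from an inner guided run on $(p,q)$, and continues from $(p\star p',q\star q')$.

The entire run is aborted at the first success. The symbol $\mathbb E'$ denotes an expectation in which aborted runs contribute zero.

Each move has price $2$, and Pick has the additional price $D(p\|q)$. Let $K$ be the expected total price, with aborted runs included. By the chain rule and $\ln3<2$, the divergence of the guided run from the real run, both cut at the first success, is at most $K$.

**Lemma 3.** *Suppose an inner run on $(p,q)$ returns $(p',q')$ with $\mathbb E'p'\le p$ coordinatewise. Then $\mathbb E'[p\star p']\le p$, and*
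$$\mathbb E'D(p\star p'\|q\star q')\le D(p\|q)-D(pA\|qA)+\mathbb E'D(p'A\|q'A),$$
$$\mathbb E'D(p\star p'\|\mu)\le D(p\|\mu)-D(pA\|\nu)+\mathbb E'D(p'A\|\nu).$$

*Proof.* The map $p'\mapsto p\star p'$ is linear and monotone, and $p\star p=p$. This gives the first claim.

The distributions $p\star p'$ and $q\star q'$ are the $x$-marginals of $(p'A)(y)p(x|y)$ and $(q'A)(y)q(x|y)$. Therefore
$$D(p\star p'\|q\star q')\le D(p'A\|q'A)+\sum_y(p'A)(y)\,D\big(p(\cdot|y)\,\|\,q(\cdot|y)\big).$$
Take $\mathbb E'$ and use $\mathbb E'[p'A]\le pA$. With $pA$ in place of $p'A$, the last sum equals $D(p\|q)-D(pA\|qA)$ by the chain rule. The final inequality is the same calculation with $q=q'=\mu$. $\square$

So an update converts progress on classes into the same amount of progress on values. We use this on a sequence of scales. Fix $0<\gamma\le1/2$ and an integer $J\ge0$, and put
$$\lambda=\gamma^2,\qquad\theta_j=\gamma^j,\qquad\alpha_j=\gamma^{J+1-j}.$$
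Define two nonnegative potentials and an error term:
$$f_j(p,q)=(1-\theta_j)D(pA\|qA)+\theta_jD(pA\|\nu)\qquad(j\ge0),$$
$$F_j(p,q)=D(p\|q)+\frac{\theta_j}{1-\theta_j}D(p\|\mu)\qquad(j\ge1),$$
$$e_j=\lambda\theta_J\ln N+2\lambda\theta_{j-1}+2\gamma+4\sum_{i=j}^J\alpha_i .$$

**Lemma 4.** *For $1\le j\le J+1$ and every state $(p,q)$, there is an almost surely finite guided run whose output $(\tilde p,\tilde q)$ and expected price $K$ satisfy $\mathbb E'\tilde p\le p$ and*
$$\mathbb E'f_{j-1}(\tilde p,\tilde q)+\alpha_{j-1}K\le\gamma F_j(p,q)+e_j .$$

*Proof.* We use downward induction on $j$.

For $j=J+1$ the guide chooses Pick, so $K\le2+D(p\|q)$. If the run is not aborted, Lemma 2 with $r=\delta_xA$ gives $f_J(\delta_x,\delta_x)\le\theta_J\lambda(\ln N+2)$. Since $\alpha_J=\gamma$, the claim follows.

Let $j\le J$. In each state the guide tests the condition
$$f_j>\gamma F_{j+1}+e_{j+1}+2\alpha_j.\tag{4}$$
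If (4) fails, the guide chooses Stop. If it holds, the guide chooses Update, uses the run of level $j+1$ as the inner run, and repeats the test in the new state.

Consider one update, with inner output $(p',q')$ and inner expected price $K'$. The induction hypothesis and (4) give
$$f_j(p,q)-\mathbb E'f_j(p',q')\ge\alpha_j(K'+2).$$
By Lemma 3, the expected decrease of $F_j$ is at least the left side divided by $1-\theta_j$. Hence
$$\mathbb E'F_j(p\star p',q\star q')+\alpha_j(K'+2)\le F_j(p,q).$$

Sum this over successive updates. Since $F_j\ge0$, the expected number of updates is finite. Fatou's lemma gives $\mathbb E'\tilde p\le p$ and, after paying for the final Stop,
$$\mathbb E'F_j(\tilde p,\tilde q)+\alpha_jK\le F_j(p,q)+2\alpha_j.\tag{5}$$

In the output state, (4) fails and $\tilde qA$ is not $\lambda$-good. By Lemma 2, in that state
$$\begin{aligned}f_{j-1}&=f_j+(\theta_{j-1}-\theta_j)\big(D(\tilde pA\|\nu)-D(\tilde pA\|\tilde qA)\big)\\&\le\gamma F_{j+1}+e_{j+1}+2\alpha_j+\lambda(\theta_{j-1}-\theta_j)\big(D(\tilde p\|\mu)+2\big).\end{aligned}$$
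Moreover,
$$\lambda(\theta_{j-1}-\theta_j)=\gamma(\theta_j-\theta_{j+1})\le\gamma\Big(\frac{\theta_j}{1-\theta_j}-\frac{\theta_{j+1}}{1-\theta_{j+1}}\Big).$$
So the output state satisfies
$$f_{j-1}\le\gamma F_j+e_{j+1}+2\alpha_j+2\lambda(\theta_{j-1}-\theta_j).$$
Take $\mathbb E'$ and add $\gamma$ times (5). The claim follows from $\gamma\alpha_j=\alpha_{j-1}\le\alpha_j$ and $e_j-e_{j+1}=4\alpha_j+2\lambda(\theta_{j-1}-\theta_j)$. $\square$

**Theorem 2.** *Repeating $\mathrm{Grow}(\mu)$ polynomially many times finds a subset test with gain ratio $\Omega((\rho^*)^2)$. The hidden constant and the degree of the polynomial are absolute.*

*Proof.* Put $\gamma=\rho^*/200$. Let $J\ge0$ be the largest integer with $\gamma^{-J}\le(\ln N)/L$. Then $\gamma^{J+1}\ln N<L$, and so
$$e_1\le\gamma L+11\gamma\le17\gamma L.$$
Also $F_1(p^*,\mu)\le2L$. Lemma 4 with $j=1$ and the state $(p^*,\mu)$ gives
$$\mathbb E'D(\tilde pA\|\nu)+\gamma^{J+1}K\le19\gamma L\le\rho^*L/8.\tag{6}$$
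In particular, $K\le19L\gamma^{-J}\le19\ln N$.

Let $\delta$ be the probability that the guided run is aborted. The vector $p^*-\mathbb E'\tilde p$ is nonnegative and has mass $\delta$. If $\delta=0$, convexity and (6) contradict Lemma 1. Thus this vector equals $\delta p^\dagger$ for a distribution $p^\dagger\le e^L\mu/\delta$. Lemma 1, convexity, (6), and (2) applied to $p^\dagger$ give
$$\frac{\rho^*L}4\le\frac{\rho^*L}8+2\rho^*\delta\Big(L+\ln\frac1\delta+2\Big).$$
Since $L\ge\ln2$, this bounds $\delta$ from below by a positive absolute constant.

By (F2), a real run succeeds with probability $N^{-O(1)}$. A successful run finds a test with gain ratio above $\gamma^2/2$. Each run takes expected polynomial time, and Markov's inequality lets us impose a polynomial limit on the total time. $\square$

### 4.2 Using a Population of Predictors

The guarantee of Theorem 2 is weak when $\rho^*$ is small. The second algorithm has an approximation factor that does not depend on $\rho^*$.

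A *population* is a list of distributions $r_i$ on classes, together with a probability vector $\pi$ on the indices. In this subsection, $J=\lceil\sqrt{\log_2\log_2N}\,\rceil$ and $R=N^7$.

**Algorithm 2.** $\mathrm{Shrink}(t)$ starts with the members $\delta_xA$, with weights $\mu(x)$. It performs the following round $J$ times.

1. Draw $R$ words independently. To draw a word $w=y_1\dots y_k$, choose $i\sim\pi$, choose $k$ uniformly from $\{0,\dots,t-1\}$, and draw the letters independently from $r_i$.
2. For each drawn word, form the Bayesian prediction of the next letter:
$$r_w=\frac{\sum_i\pi(i)\,r_i(y_1)\cdots r_i(y_k)\;r_i}{\sum_i\pi(i)\,r_i(y_1)\cdots r_i(y_k)}.$$
3. The new population consists of these $R$ predictions, with weight $1/(2R)$ each, and of the members $\delta_xA$, with weights $\mu(x)/2$.

Sweep is applied to every member of every population. The running time is polynomial in $N$ and $t$.

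For the analysis, put $\lambda=2^{-J}/t$. A **$(K,H)$-cover** of a population consists of a probability vector $\omega$ on its indices and distributions $p_i$ on values such that
$$\mathbb E_\omega p_i=p^*,\qquad D(\omega\|\pi)+t\,\mathbb E_\omega D(p_iA\|r_i)\le K,\qquad\mathbb E_\omega D(p_i\|\mu)\le H.$$
The first population has an $(L,\ln N)$-cover, given by $\omega=p^*$ and $p_x=\delta_x$. If a population has a $(K,H)$-cover and no $\lambda$-good member, then Lemma 2 gives
$$t\,\mathbb E_\omega D(p_iA\|\nu)\le K+2^{-J}(H+2).\tag{7}$$

**Lemma 5.** *Suppose a population has no $\lambda$-good member and has a $(K,H)$-cover with $K\ge L$. With probability at least $1/4$, the next population has a $\big(22K,\ 22(K+2^{-J}H)\big)$-cover.*

*Proof.* We first decompose $p^*$ over all words, and then restrict to the drawn words.

*All words.* Draw $i\sim\omega$. Given $i$, independently draw $x\sim p_i$ and $y_1,\dots,y_t\sim p_iA$. Let $w$ be the prefix of $y_1\dots y_t$ whose length is uniform in $\{0,\dots,t-1\}$. Let $\mathsf P$ be the law of $w$, and let $\mathsf Q$ be the law of a word in Step 1. Let $p_w$ be the conditional law of $x$ given $w$, so that $\mathbb E_{\mathsf P}p_w=p^*$.

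Compare the law of $(i,y_1,\dots,y_t)$ with the one obtained from $\pi$ and the $r_i$. By the definition of a cover, their divergence is at most $K$. In these two experiments, the conditional laws of the letter after $w$ are $p_wA$ and $r_w$. Data processing and the chain rule therefore give
$$D(\mathsf P\|\mathsf Q)\le K,\qquad t\,\mathbb E_{\mathsf P}D(p_wA\|r_w)\le K.\tag{8}$$

Write $I$ for mutual information. Then
$$\mathbb E_{\mathsf P}D(p_w\|\mu)=L+I(x;w)\le L+I(i;y_1\dots y_t)\le L+t\,\mathbb E_\omega D(p_iA\|\nu).$$
By (7) and $K\ge L\ge\ln2$,
$$\mathbb E_{\mathsf P}D(p_w\|\mu)\le4K+2^{-J}H.\tag{9}$$

*The drawn words.* Let $\ell(w)=\mathsf P(w)/\mathsf Q(w)$ if this ratio is at most $N$, and let $\ell(w)=0$ otherwise. Put $\bar p=\mathbb E_{\mathsf Q}[\ell(w)p_w]\le p^*$. By (F3) and Markov's inequality, $\bar p$ has mass at least $1-(K+1)/\ln N$.

Let $w_1,\dots,w_R$ be the drawn words. Each variable $\ell(w_k)p_{w_k}(x)$ has variance at most $N$. By Chebyshev's inequality and a union bound, with probability at least $1-N^6/R\ge3/4$,
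$$\Big|\frac1R\sum_k\ell(w_k)p_{w_k}(x)-\bar p(x)\Big|\le N^{-2}\quad\text{for all }x.\tag{10}$$

We now define the new cover. Give the $k$-th prediction the weight $\omega'(k)=(1-1/N)\ell(w_k)/R$ and the distribution $p_{w_k}$. Each $p_w$ is supported in $S^*$, and $p^*\ge1/N$ on $S^*$. So (10) implies $\sum_k\omega'(k)p_{w_k}\le p^*$. The remainder has mass at most
$$\frac{K+1}{\ln N}+\frac2N\le\frac{K+2}{\ln N}.$$
Give its $x$-coordinate, as a weight, to the member $\delta_xA$, with the distribution $\delta_x$. The new mixture is exactly $p^*$.

The members $\delta_xA$ contribute at most $L+\ln2\le2K$ to the first parameter of the cover. They contribute at most $K+2$ to the second.

The contributions of the predictions to the two parameters are at most
$$\frac1R\sum_k\ell(w_k)\Big(\ln_+(2\ell(w_k))+tD(p_{w_k}A\|r_{w_k})\Big)\quad\text{and}\quad\frac1R\sum_k\ell(w_k)D(p_{w_k}\|\mu).$$
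These sums are nonnegative. By (F3), (8) and (9), their expectations are at most $2K+2$ and $4K+2^{-J}H$. Each sum exceeds four times its bound with probability at most $1/4$.

Thus, with probability at least $1/4$, we have a cover with parameters
$$10K+8\le22K\qquad\text{and}\qquad17K+2+4\cdot2^{-J}H\le22(K+2^{-J}H).\qquad\square$$

**Theorem 3.** *A randomized polynomial-time algorithm finds a subset test with gain ratio at least*
$$\frac{\rho^*}{128\cdot44^J}=\frac{\rho^*}{2^{O(\sqrt{\log\log N})}}.$$

*Proof.* Let $t$ be the least power of two above $32\cdot22^J/\rho^*$. Put
$$K_j=22^jL,\qquad H_j=22^j\big(2L+2^{-Jj}\ln N\big).$$
Then $22(K_j+2^{-J}H_j)\le H_{j+1}$. By Lemma 5, with probability at least $4^{-J}$, either some population has a $\lambda$-good member, or the last population has none and has a $(K_J,H_J)$-cover.

We show that the second case is impossible. Since $2^{J^2}\ge\ln N$, we have $H_J\le22^J(2L+1)$. Lemma 1, convexity and (7) would give
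$$\frac{t\rho^*L}4\le K_J+H_J+2\le8\cdot22^JL,$$
contrary to the choice of $t$.

So with probability at least $4^{-J}$, $\mathrm{Shrink}(t)$ finds a test with gain ratio above $\lambda/2\ge\rho^*/(128\cdot44^J)$. We do not know $t$, but $t\le64\cdot22^JN^4$. The algorithm tries every power of two up to this bound, $O(4^J)$ times each. $\square$

## 5 Gain Ratio and the Strong Data Processing Constant

The strong data processing constant of $(\mu,A)$ is
$$\eta=\sup_{p\ne\mu}\frac{D(pA\|\nu)}{D(p\|\mu)}.$$

Consider any grouping of the values into sets $S_1,\dots,S_k$ with $k\ge2$. Its information gain is $\sum_i\mu(S_i)D(\mu_{S_i}A\|\nu)$, and its potential information is $\sum_i\mu(S_i)D(\mu_{S_i}\|\mu)$. So its gain ratio is at most $\eta$. Two groups are enough to reach $\eta$ up to a constant.

**Theorem 4.** *There is an absolute constant $C$ such that $\rho^*\le\eta\le C\rho^*$.*

*Proof.* Only the upper bound remains. For $D(p\|\mu)\ge1$ it follows from (2), so let $D(p\|\mu)<1$.

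Put $w=pA/\nu-1$, $h=\operatorname{sgn}(w)\ln(1+|w|)$ and $V=\mathbb E_\nu[wh]$. Pointwise, $wh/2\le\psi(w)\le2wh$. Hence
$$V/2\le D(pA\|\nu)\le2V.$$
Let $\sigma=12\rho^*$ and $v=V/\sigma$. By (2) we have $v\le1$, and we may assume $v>0$. It suffices to prove $v=O(D(p\|\mu))$.

Let $\Psi(z)=e^{|z|}-1-|z|$. Pointwise, $h^2\le wh$ and $\Psi(h)\le wh$. Define
$$U(x)=\frac1\sigma\Big(\sum_yA(x,y)h(y)-\mathbb E_\nu h\Big).$$
Then $\mathbb E_\mu U=0$ and $\mathbb E_pU=v$. We will show that
$$\mathbb E_\mu\Psi(U/28)\le17v.\tag{11}$$

Let $S$ be a nonempty set of values and put $a=\mu(S)$. Apply (F1) to $g$ and $-g$, and use (1). For every function $g$ on classes,
$$|\mathbb E_{\mu_SA}\,g-\mathbb E_\nu g|\le\sigma\ln(e/a)+\mathbb E_\nu\Psi(g).\tag{12}$$
With $g=h$, this gives $|\mathbb E_{\mu_S}U|\le2+\ln(1/a)$.

For a second bound, let $h^*$ be the decreasing rearrangement of $|h|$ under $\nu$, extended by zero to $(0,\infty)$. Put
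$$\bar h(z)=\frac1z\int_0^zh^*,\qquad s=\bar h(\sigma a)+\sqrt v\,a^{-1/4}.$$
Let $h_1$ be $h$ clipped to $[-s,s]$. We bound the contributions of $h-h_1$ and $h_1$ to $|\mathbb E_{\mu_S}U|$.

- Since $s\ge h^*(\sigma a)$, we have $\mathbb E_\nu|h-h_1|\le\sigma a\,\bar h(\sigma a)\le\sigma as$. Also $|\mu_SA/\nu-1|\le1/a$. So $h-h_1$ contributes at most $s$.
- Apply (12) to $g=\beta h_1$ with $\beta=\ln(e/a)/(4s)$. We have $\mathbb E_\nu\Psi(\beta h_1)\le\beta^2e^{\beta s}V$. So $h_1$ contributes at most $4s+\beta e^{\beta s}v\le4s+\sqrt{e/a}\;v/s\le6s$.

Together, the two bounds give
$$|\mathbb E_{\mu_S}U|\le B(a):=\min\Big\{2+\ln\frac1a,\ \ 7\bar h(\sigma a)+7\sqrt v\,a^{-1/4}\Big\}.$$
The function $B$ is nonincreasing. Take for $S$ the upper level sets of $U$ and of $-U$. It follows that $B$ dominates the decreasing rearrangements of the positive and negative parts of $U$. Therefore
$$\mathbb E_\mu\Psi(U/28)\le2\int_0^1\Psi(B(a)/28)\,da.$$

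For $a\le v^2$, the integrand is at most $e/\sqrt a$. This range contributes at most $2ev$ to the integral.

For $a\ge v^2$, we have $\sqrt v\,a^{-1/4}\le1$. By convexity, the integrand is at most $\Psi(\bar h(\sigma a)/2)+v/\sqrt a$. Hardy's inequality gives $\int_0^\infty\bar h^k\le2^k\int_0^\infty(h^*)^k$ for every $k\ge2$. Summing the power series of $\Psi$, we get
$$\int_0^\infty\Psi(\bar h/2)\le\mathbb E_\nu\Psi(h)\le V.$$
So this range contributes at most $v+2v$. As $2(2e+3)<17$, this proves (11).

Finally, we use Young's inequality $uz\le\psi(u)+\Psi(z)$ and the bound $\Psi(\varepsilon z)\le\varepsilon^2\Psi(z)$ for $0<\varepsilon\le1$. With (11), they give
$$\frac{\varepsilon v}{28}=\mathbb E_\mu\Big[\Big(\frac p\mu-1\Big)\frac{\varepsilon U}{28}\Big]\le D(p\|\mu)+17\varepsilon^2v .$$
Taking $\varepsilon=10^{-3}$, we obtain $v=O(D(p\|\mu))$. $\square$

**Corollary 1.** *In randomized time polynomial in $N$, one can find a set $S$ with*
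$$\eta\ \ge\ \rho(S)\ \ge\ \max\Big\{\Omega(\eta^2),\ \eta\cdot2^{-O(\sqrt{\log\log N})}\Big\}.$$
*The lower bound also holds with $\eta$ replaced by the best gain ratio over groupings into any number of groups.*

*Proof.* Run both algorithms, keep the better test, and apply Theorem 4. $\square$

## 6 Conclusion

The best subset test of C5.0 is NP-hard to find. In polynomial time, however, its gain ratio can be approximated within a factor $\min\{O(1/\rho^*),(\log N)^{o(1)}\}$, for any number of classes. The resulting binary test competes with every multiway grouping, and its gain ratio estimates the strong data processing constant within the same factor.

These guarantees concern a single node, and the degrees of the polynomials in our proofs are large. We have not determined whether a constant approximation factor, independent of $\rho^*$, is achievable in polynomial time.
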